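# Lagrangian equivalence or NP-hardness: a dichotomy for piecewise-linear approximation of network dynamic programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kunnumkal and Talluri showed that, in network revenue management (RM) with independent demands, the best separable piecewise-linear bound on the value function equals a Lagrangian bound and is therefore tractable. We ask for which other dynamic programs this bound can be computed. We consider finite-state, finite-horizon programs in which random requests link the resources of a network, and classes of them that are closed under replication (copying the resources and reconnecting the copies). For every such class, either the two bounds are equal throughout, or the piecewise-linear bound is NP-hard to approximate within some constant per resource. One instance with a gap forces hardness. If the gap persists as periods are shortened, hardness holds with at most one request per period.

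When fares, terminal rewards and single-resource requests are unrestricted, we determine exactly which transition matrices give equality. For all others, unless P = NP, no polynomial-time upper bound on the optimal revenue is always as tight as the piecewise-linear bound. Finally, under the Unique Games Conjecture, we show that the ratio of a semidefinite bound to the piecewise-linear bound on any instance is an inapproximability threshold for its replications.

**Key words.** network revenue management, approximate dynamic programming, Lagrangian relaxation, complexity dichotomy, maximal correlation.

Many dynamic programs (DPs) describe resources that are simple one at a time and interact only when a request involves several of them. Flight legs linked by itineraries are the standard example. The state space is exponential, so one approximates the value function by a sum of single-resource functions. The *piecewise-linear approximation* optimizes over such sums by a linear program with exponentially many constraints. A *Lagrangian relaxation* produces one such sum from a linear program of polynomial size.

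Kunnumkal and Talluri [15] proved that the two bounds coincide for network RM with independent demands. They suggested that the same might hold for other loosely coupled DPs and gave a heuristic checklist. They also showed that product-specific multipliers fail under customer choice. This leaves three questions. When the equivalence fails, can the piecewise-linear bound still be computed, perhaps with other multipliers? For which dynamics does the equivalence hold? And how close to the piecewise-linear bound can a tractable bound come?

Our main result, Theorem 1, answers the first question for every class of network DPs closed under replication. If the equivalence fails on even one instance, the piecewise-linear bound is NP-hard to approximate. So, unless P = NP, no other multipliers, reformulation or algorithm can compute it efficiently. The theorem needs no structural assumption on the rewards or the transitions.

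Theorem 2 answers the second question when fares, terminal rewards and single-resource requests are unrestricted. The answer is a polynomial-time test on the transition matrices. Theorem 3 answers the third for replication-closed classes with positive values and a bounded number of resources per request, assuming the Unique Games Conjecture.

We review the literature in §1 and describe the model and the two bounds in §2. We prove the dichotomy in §3, classify the dynamics in §4, and give the semidefinite bound in §5. The remaining proofs are in the appendix.

## 1 Relevant literature

Adelman [1] introduced approximate linear programming to network RM with affine functions, and Farias and Van Roy [7] used piecewise-linear ones. Topaloglu [24] introduced product- and time-specific multipliers. Besides [15], equivalences and compact reductions are given by Tong and Topaloglu [23] and Vossen and Zhang [25]. Laumer and Barz [16] group resources into subnetworks.

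For weakly coupled DPs (Hawkins [10]), Adelman and Mersereau [2] compare the two bounds. Brown and Zhang [6] bound their difference through the integrality gap of the separation problem and give sufficient conditions for equality. Guestrin et al. [9] obtain tractability from small treewidth, which restricts the network and is not preserved by replication. These works give sufficient conditions, and hardness was known for particular models such as logit choice (see [15, §4]). We know of no general converse.

The closest result is the dichotomy of Thapper and Živný [22]: a finite-valued constraint language is either solved by its basic linear programming relaxation or is NP-hard. It concerns static problems with given cost functions. Applied here, it would describe separation for a given trial value function. It does not give hardness of the optimal value, where the trial function is a decision variable and the dynamics constrain the state distribution of every resource. Our proof does not use their theorem or its method.

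Our reduction uses long codes [5], identified as in the minor conditions of Barto et al. [4]. It also uses the tensorization of maximal correlation (Witsenhausen [26]) and a variant of the theorem of Friedgut, Kalai and Naor [8]. The new steps are the choice of a correlation level at which the bound is strictly increasing, and a decoding argument that survives the averaging the dynamics require. The sign argument in §4 is related to the classification of conservative languages by Kolmogorov and Živný [14]. Section 5 adapts the method of Raghavendra [19]. A proof of the Unique Games Conjecture [12] has recently been announced [18]; Theorems 1 and 2 do not depend on it.

## 2 Network dynamic programs

### 2.1 Notation

An *instance* has resources $i=1,\dots,m$ and periods $t=1,\dots,\tau$. Resource $i$ has a finite state set $\mathcal R_i$, an initial state $r_i^1$ and a terminal reward $g_i(r_i)$.

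Each of finitely many *requests* $j$ involves a nonempty set of resources, and we write $i\in j$ and $\mathbf r_j=(r_i)_{i\in j}$. Every resource is involved in some request. Request $j$ has a finite set of actions $u$. Under action $u$, each $i\in j$ earns $f_{ij}(r_i,u)$ and moves according to a stochastic matrix $P^u_{ij}$. A reward of $-\infty$ forbids the action in that state. Each $f_{ij}(\cdot,u)$ is finite somewhere, and each request has an action that is never forbidden. All finite data are rational.

In each period a random set of requests arrives, independently of the past, and no two of them share a resource. Let $p_{jt}$ be the probability that $j$ arrives in period $t$, so that $\sum_{j\ni i}p_{jt}\le1$. The usual RM model is the case of at most one request per period. Let $V$ be the optimal expected total reward.

Let $K=\max_i|\mathcal R_i|$, let $L$ be the largest number of resources in a request, and let $\bar f$ bound the absolute values of the finite rewards $f_{ij}$. Put $\pi_t=\max_i\sum_{j\ni i}p_{jt}$ and $\Lambda=\sum_t\pi_t$.

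### 2.2 Piecewise-linear approximation

For functions $v=(v_i)$ on the state sets, define
$$q_{ij}[v](r,u)=f_{ij}(r,u)+(P^u_{ij}v_i)(r)-v_i(r),\qquad h_j[v](\mathbf r_j)=\max_u\sum_{i\in j}q_{ij}[v](r_i,u).$$
Simultaneous requests are disjoint, so the Bellman operator maps $\sum_iv_i$ to $\sum_iv_i+\sum_jp_{jt}h_j[v]$. The piecewise-linear bound is
$$V^{PL}=\min_v\sum_iv_{i1}(r_i^1)\quad\text{s.t.}\quad \sum_iv_{it}(r_i)\ge\sum_iv_{i,t+1}(r_i)+\sum_jp_{jt}h_j[v_{t+1}](\mathbf r_j)\ \ \forall t,\mathbf r,\tag{1}$$
where $v_{i,\tau+1}=g_i$.

### 2.3 Lagrangian relaxation

Take multipliers $\lambda_{ijt}(u)$ with $\sum_{i\in j}\lambda_{ijt}(u)=0$. Each resource solves
$$\vartheta_{it}(r)=\vartheta_{i,t+1}(r)+\sum_{j\ni i}p_{jt}\max_u\{q_{ij}[\vartheta_{t+1}](r,u)+\lambda_{ijt}(u)\},\qquad\vartheta_{i,\tau+1}=g_i.\tag{2}$$
The bound $V^{LR}=\min_\lambda\sum_i\vartheta_{i1}(r_i^1)$ is the value of a linear program of polynomial size. For network RM it is the bound of [24]. We always have $V\le V^{PL}\le V^{LR}$. Both bounds depend on the arrival process only through the numbers $p_{jt}$, which we take as the input.

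### 2.4 Local laws

A *pattern* $W$ on finite label sets $X_i$ consists of distributions $W_i$ on $X_i$ and $W_j$ on $\prod_{i\in j}X_i$, such that the marginals of $W_j$ are the $W_i$. Products of patterns are formed by independent sampling.

A *local law* is a pattern with $X_i=\mathcal R_i$. Let $\mathcal L$ be the polytope of local laws, and let $\mathcal M\subseteq\mathcal L$ contain those that come from one joint distribution of all the states. Let $d(y,y')$ be the largest total variation distance between corresponding components. A *state map* $\alpha=(\alpha_i:X_i\to\mathcal R_i)$ sends a pattern $W$ to a local law $\alpha(W)$.

The average violation of the constraints in (1) under $y\in\mathcal L$ is
$$\Phi_t(v,y)=\sum_i\mathbb E_{y_i}[v_{i,t+1}-v_{it}]+\sum_jp_{jt}\,\mathbb E_{y_j}\big[h_j[v_{t+1}]\big].$$
Write osc for maximum minus minimum, and put $B=2L(\bar f+\max_i\operatorname{osc}g_i)e^{2L\Lambda}$. Let $\mathcal T$ be the set of $v$ with $v_{i,\tau+1}=g_i$ and $0\le v_{it}-v_{i,t+1}\le B\pi_t$. For a nonempty compact $\mathcal C\subseteq\mathcal L$, define
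$$Z(\mathcal C)=\min_{v\in\mathcal T}\Big\{\sum_iv_{i1}(r_i^1)+\sum_t\max_{y\in\mathcal C}\Phi_t(v,y)\Big\}.\tag{3}$$
The function $\Phi_t$ is convex in $v$ and linear in $y$. By the minimax theorem,
$$Z(\mathcal C)=\max_{y^1,\dots,y^\tau\in\operatorname{conv}\mathcal C}F(y^1,\dots,y^\tau),\qquad F=\min_{v\in\mathcal T}\Big\{\sum_iv_{i1}(r_i^1)+\sum_t\Phi_t(v,y^t)\Big\}.\tag{4}$$

Below, $C$ denotes constants that depend on the resources, the requests and $\Lambda$, but not on $\tau$. For $v\in\mathcal T$,
$$|\Phi_t(v,y)-\Phi_t(v,y')|\le C\pi_t\,d(y,y').\tag{5}$$

**Lemma 1.** *If $\mathcal C$ is closed under state maps, the value of (3) is unchanged when $v$ ranges over all families with $v_{i,\tau+1}=g_i$. Moreover, $V^{PL}=Z(\mathcal M)$ and $V^{LR}=Z(\mathcal L)$.*

*Proof.* Appendix. □

Let $I^{(D)}$ be the instance $I$ with each period split into $D$ periods that have probabilities $p_{jt}/D$. For large $D$, these probabilities can be realized with at most one request per period.

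**Lemma 2.** $|V^{PL}(I^{(D)})-V^{PL}(I)|\le2LB\Lambda m\max_t\pi_t$.

*Proof.* Appendix. □

## 3 The dichotomy

An *$N$-fold replication* of $I$ has $N$ copies of every resource. Whenever $j$ arrives in $I$, there arrive $N$ copies of $j$, which together involve each copy of each $i\in j$ once. The grouping of the copies into requests is random, with any distribution, which may depend on $j$.

Replication preserves the rewards, the transitions and the demand seen by each resource. A class defined only by the kinds of resources and requests that it allows is closed under replication.

**Theorem 1.** *Let $I$ be an instance.*

*(a) If $V^{PL}(I)<V^{LR}(I)$, there are constants $z$ and $\varepsilon>0$ such that it is NP-hard to distinguish $N$-fold replications of $I$ with $V^{PL}\ge(z+\varepsilon)N$ from those with $V^{PL}\le zN$. Here $N$ is part of the input.*

*(b) Suppose that $V^{LR}(I^{(D)})-V^{PL}(I^{(D)})$ does not tend to zero as $D\to\infty$. Then the same conclusion holds for instances with at most one request per period, obtained from $I$ by splitting periods, replicating $N$-fold and splitting again.*

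**Corollary 1.** *On any class closed under replication, either $V^{PL}=V^{LR}$ for every instance, or for some $\varepsilon>0$ it is NP-hard to compute $V^{PL}$ within additive error $\varepsilon m$.*

### 3.1 Intuition behind Theorem 1

This subsection is only a guide to the proof. The two bounds differ in the correlations that they allow between resources. We interpolate between them by capping the maximal correlation at a level $\rho$. If the bounds differ, the interpolated bound has positive slope at some $\rho$. Near-optimal solutions must then use nearly all of the allowed correlation.

Applying a function to many independent samples loses correlation unless the function is nearly a sum of single-sample terms. A function with at most $K$ values can be such a sum only if it depends on few samples. We index the samples by candidate answers to a satisfiability problem, so that these few samples reveal a solution.

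The dynamics add a difficulty. Every copy of a resource must have the right state distribution, and it is not enough for this to hold on average over the copies. We achieve it by taking a product of many constructions, and we must then decode with no loss in the number of factors.

### 3.2 Patterns and replications

Let $W$ be a pattern whose probabilities are multiples of $1/N$. Define a replication $I_W$ as follows. Give label $x$ to $NW_i(x)$ copies of resource $i$. When $j$ arrives, group the copies uniformly at random, subject to $NW_j(\mathbf x)$ groups having the label tuple $\mathbf x$.

We say that $W$ *$\delta$-realizes* a local law $y$ if there is a random state map $\alpha$ with the following property for every $j$ and $i\in j$. Draw $\mathbf x\sim W_j$ independently of $\alpha$. The conditional law of $(\alpha_l(x_l))_{l\in j}$ given $x_i$ is, on average over $x_i$, within total variation $\delta$ of $y_j$.

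**Lemma 3.** *(i) $V^{PL}(I_W)\le N\,Z(\{\alpha(W):\alpha\text{ a state map}\})$.*

*(ii) If $W$ $\delta$-realizes every $y\in\mathcal C$, then $V^{PL}(I_W)\ge N(Z(\mathcal C)-C\delta)$, where $C$ does not depend on $W$.*

*Proof.* Appendix. □

### 3.3 Maximal correlation

Let $\operatorname{corr}(y)$ be the least $\rho\ge0$ such that, under every $y_j$ and for every $i\in j$,
$$\operatorname{Cov}\big(a(r_i),b(\mathbf r_{j\setminus i})\big)\le\rho\operatorname{sd}(a)\operatorname{sd}(b)\quad\text{for all functions }a,b.$$
The set $\mathcal L_\rho=\{y:\operatorname{corr}(y)\le\rho\}$ is compact, and $\mathcal L_1=\mathcal L$. The set $\mathcal L_0$ consists of the product laws, so $\operatorname{conv}\mathcal L_0=\mathcal M$.

**Lemma 4.** *(i) If $Y$ is a finite product of members of $\mathcal L_\rho$, then $\alpha(Y)\in\mathcal L_\rho$ for every state map $\alpha$.*

*(ii) If $y\in\mathcal L_\rho$ and $0<h\le\rho$, then $d(y,\mathcal L_{\rho-h})\le2h/\rho$.*

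*(iii) For $\rho>0$, rational local laws are dense in $\mathcal L_\rho$.*

*Proof.* Appendix. □

Fix $0<\rho<1$. Let $\mathcal K_\kappa$ be the set of $y$ with $\operatorname{corr}(y)=\rho$ for which every nonzero probability $y_i(r)$ is at least $\kappa$. The next lemma says that a state map that nearly preserves the correlation depends, in part, on only a few samples.

**Lemma 5.** *Let $y^0\in\mathcal K_\kappa$ and $\eta>0$. There are a resource $i$, a function $a:\mathcal R_i\to\mathbb R$ and an open neighborhood $O$ of $y^0$ with the following property. Suppose $Y=\bigotimes_cy^c$ is a finite product of members of $\mathcal L_\rho$ and $\alpha(Y)\in O$. Then there are a set $J$ of coordinates, with $1\le|J|\le K$, and functions $G_c:\mathcal R_i\to\mathbb R$ such that*
$$\mathbb P_{x\sim Y_i}\Big(a(\alpha_i(x))\ne\sum_{c\in J}G_c(x_c)\Big)\le\eta.\tag{6}$$
*Moreover, each $G_c$ takes different values at two states $x_c^+,x_c^-$ that each have $y_i^c$-probability at least $\kappa/(2K)$.*

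*Proof.* Appendix. □

### 3.4 The reduction

Consider a 3-CNF formula with clause set $\mathcal E$ and three distinct variables in each clause. In the *$R$-fold game*, one prover receives $R$ independent uniform clauses, and the other receives one uniformly chosen variable from each. They win if the first returns a satisfying assignment for each clause and the second returns bits that agree with these assignments.

We use the following consequence of the PCP theorem [3] and the parallel repetition theorem [20]. There is $\gamma>0$ such that it is NP-hard to distinguish satisfiable formulas from *bad* formulas, for which the $R$-fold game has value at most $e^{-\gamma R}$ for every $R$.

Fix $R$. An *answer* to $e\in\mathcal E^R$ chooses one of the seven satisfying assignments of each clause. We index answers by $A=\{1,\dots,7\}^R$. Answers to $e$ and $e'$ *match* if, in each position, they agree on the variables common to the two clauses.

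A *table* for resource $i$ is a function $x:A\to\mathcal R_i$. The pairs $(e,x)$ and $(e',x')$ are *linked* if $x(k)=x'(k')$ whenever $k$ and $k'$ match. The labels of resource $i$ are the classes of the equivalence relation generated by linking.

For a local law $y$, define a pattern $W^y$ as follows. Draw $e$ uniformly. For each $k\in A$, independently draw the entries $(x_i(k))_{i\in j}$ from $y_j$. Output the classes of the pairs $(e,x_i)$.

For a list of rational local laws $(y^s)_{s\in S}$, called *sources*, put
$$W=\bigotimes_{s\in S}W^{y^s}.$$
For fixed $R$ and fixed sources, $I_W$ can be built in time polynomial in the size of the formula.

A *block* is a choice $\mathbf e=(e_s)_{s\in S}$ of clause tuples for all the factors. Given the block, $W$ is an image of a product of sources, with one coordinate for each pair $(s,k)$. Write $\alpha(W\mid\mathbf e)$ for the resulting local law. Then $\alpha(W)$ is the average of $\alpha(W\mid\mathbf e)$ over the blocks.

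**Proposition 1.** *Let $0<\rho<1$ and $w>0$. There is an $R$ for which the following statements hold.*

*(i) If the formula is satisfiable and $y$ occurs $q$ times among the sources, then $W$ $\sqrt{K/q}$-realizes $y$.*

*(ii) For every $\kappa>0$ there is an open set $O_\kappa\supseteq\mathcal K_\kappa$ with this property. For every bad formula, every list of sources in $\mathcal L_\rho$ and every state map $\alpha$, at most a fraction $w$ of the blocks have $\alpha(W\mid\mathbf e)\in O_\kappa$.*

*Proof.* Appendix. □

It is essential that neither $R$ nor $O_\kappa$ depends on the length of the list.

### 3.5 Proof of Theorem 1

For (a), let $I_k=I$ for all $k$. For (b), let $I_k=I^{(D_k)}$, where $D_k\to\infty$ and the gaps are bounded away from zero. All the $I_k$ have the same resources, requests and $\Lambda$, so the constants $C$ do not depend on $k$.

*Choosing the correlation level.* Let $\varphi_k(\rho)=Z(\mathcal L_\rho)$ for the instance $I_k$. By Lemma 1, $\varphi_k(0)=V^{PL}(I_k)$ and $\varphi_k(1)=V^{LR}(I_k)$. By (5) and Lemma 4(ii),
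$$0\le\varphi_k(\rho)-\varphi_k(\rho-h)\le Ch/\rho.$$
Also $\varphi_k(\rho)-\varphi_k(0)\le C\max_{y\in\mathcal L_\rho}d(y,\mathcal L_0)$, which tends to zero with $\rho$ by compactness.

The $\varphi_k$ are therefore bounded and equicontinuous. After passing to a subsequence, they converge uniformly to a function $\varphi$. This function is continuous, nondecreasing and locally Lipschitz on $(0,1]$, and $\varphi(0)<\varphi(1)$. Hence there is $\rho\in(0,1)$ at which $\varphi$ is differentiable and $\varphi'(\rho)>0$. Fix this $\rho$.

Let $C_0>0$ be $\Lambda$ times the constant in (5). Put $w=\rho\varphi'(\rho)/(4C_0)$, and take $R$ from Proposition 1. For the $k$th reduction, choose a finite rational $(1/k)$-net of $\mathcal L_\rho$ inside $\mathcal L_\rho$, and list each of its members $k$ times. Let $\hat I_k$ be the resulting replication of $I_k$.

*Satisfiable formulas.* By Proposition 1(i), Lemma 3(ii) and (5),
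$$V^{PL}(\hat I_k)/N\ge\varphi(\rho)-o(1)\quad\text{as }k\to\infty,\tag{7}$$
uniformly over the formulas.

*Bad formulas.* We claim that there is $\varepsilon_0>0$ such that, for all large $k$ and all bad formulas,
$$V^{PL}(\hat I_k)/N\le\varphi(\rho)-\varepsilon_0.\tag{8}$$
Suppose not. By Lemma 3(i) and (4), along a subsequence there are bad formulas and mixtures $y^1,\dots,y^\tau$ of laws $\alpha(W)$ with $F(y^1,\dots,y^\tau)\ge\varphi(\rho)-o(1)$.

Choose $t$ with probability $\pi_t/\Lambda$, then $\alpha$ from the mixture that defines $y^t$, and then a uniform block. Let $\nu_k$ be the distribution of $\alpha(W\mid\mathbf e)$. By Lemma 4(i), it is supported on $\mathcal L_\rho$. Pass to a subsequence along which $\nu_k$ converges weakly to some $\nu$.

Replace every $\alpha(W\mid\mathbf e)$ by a nearest point of $\mathcal L_{\rho-h}$. By (4) and (5),
$$\varphi_k(\rho-h)\ge F(y^1,\dots,y^\tau)-C_0\int d(y,\mathcal L_{\rho-h})\,d\nu_k(y).$$
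Let $k\to\infty$ and apply Lemma 4(ii). This gives
$$\varphi(\rho)-\varphi(\rho-h)\le\frac{2C_0h}{\rho}\,\nu\{\operatorname{corr}>\rho-h\}.$$
Dividing by $h$ and letting $h\downarrow0$ gives $\nu\{\operatorname{corr}=\rho\}\ge2w$.

On the other hand, Proposition 1(ii) gives $\nu_k(O_\kappa)\le w$ for every $k$. Since $O_\kappa$ is open, $\nu(\mathcal K_\kappa)\le\nu(O_\kappa)\le w$. As $\kappa\downarrow0$, the sets $\mathcal K_\kappa$ increase to $\{\operatorname{corr}=\rho\}$. Thus $\nu\{\operatorname{corr}=\rho\}\le w$, a contradiction. This proves (8).

*Conclusion.* Fix $k$ so large that (8) holds and the error in (7) is below $\varepsilon_0/4$. The sources are now a fixed finite list, so the reduction takes polynomial time. This proves (a).

For (b), split each period of $\hat I_k$ into $mN$ periods. The probabilities in each period then sum to at most one. By Lemma 2, this changes $V^{PL}/N$ by at most $2LB\Lambda m/D_k$. We may take $k$ large enough that this is below $\varepsilon_0/4$, and a gap of $\varepsilon_0/4$ remains. □

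## 4 Dynamics for which the equivalence holds

A *catalogue* lists finitely many resource types, each with a state set, and finitely many request types. A request type specifies an action set, a resource type for each of its positions $\ell$, and transition matrices $P_\ell^u$.

An instance is *built from* the catalogue if its resources have listed types, and each request on two or more resources has a listed type and pays a finite fare that depends only on the action. The network, fares, arrivals, initial states, terminal rewards and single-resource requests are unrestricted.

For two actions $u,u'$ of a request type and a position $\ell$, put $D=P_\ell^u-P_\ell^{u'}$. The *contrast* at states $(r,r')$ is the row vector $D(r,\cdot)-D(r',\cdot)$. The pair $\{u,u'\}$ is *linking* if at least two positions have a nonzero contrast.

The catalogue is *aligned* if each linking pair can be ordered so that the following holds. For every resource type and every two of its states, all contrasts of linking pairs at those states lie on one ray from the origin. Testing this amounts to checking that vectors are parallel and solving parity constraints, which takes polynomial time.

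**Theorem 2.** *(a) If a catalogue is aligned, then $V^{PL}=V^{LR}$ for every instance built from it.*

*(b) Otherwise, some instance built from it has $V^{PL}<V^{LR}$. Moreover, it is NP-hard to compute any number between $V$ and $V^{PL}$ for instances built from it, even with at most one request per period.*

A catalogue is aligned if, in its multi-resource requests, each action makes a sale with some probability, and a sale applies one fixed transition matrix per resource type at every position. This covers acceptance decisions, price menus and the opening of fare classes on one itinerary. The equivalence then survives arbitrary single-resource events, such as local group bookings or changes of capacity. It also survives arbitrary separable overbooking costs, with no concavity requirement.

The following features destroy alignment:

- connecting requests both for one seat and for two seats, on a leg type with at least four states;
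- a choice between selling a seat on one flight or on another flight of the same type;
- treating two legs as one resource, when each has its own connecting traffic.

### 4.1 Proof of Theorem 2(a)

Fix functions $v_i$. Order the states of resource $i$ by the sum of the vectors $Dv_i$, taken over all ordered linking pairs and all positions of its type. By alignment, the increments of these vectors between two given states never have opposite signs. So each $Dv_i$ is nondecreasing in this order.

We show that each $h_j[v]$ is supermodular. This is trivial for a single-resource request. Otherwise fix all but two positions, and take a low state $0$ and a high state $1$ in each. Write $h_j=\max_uQ_u$, where each $Q_u$ is additive over positions. Let $u$ be optimal at $(1,0)$ and $u'$ at $(0,1)$, and let $\delta_1,\delta_2$ be the increments of $Q_u-Q_{u'}$ in the two positions. Then
$$h_j(1,0)+h_j(0,1)=Q_u(1,1)+Q_{u'}(0,0)-\delta_2=Q_u(0,0)+Q_{u'}(1,1)+\delta_1.$$
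If $\delta_1>0>\delta_2$, the pair is linking and contradicts the monotonicity above. Hence $\delta_2\ge0$ or $\delta_1\le0$. In either case $h_j(1,0)+h_j(0,1)\le h_j(0,0)+h_j(1,1)$.

Among distributions with given marginals on ordered sets, the comonotone one maximizes the expectation of every supermodular function [21]. Given $y\in\mathcal L$, the comonotone coupling of all the $y_i$ is in $\mathcal M$, and it does at least as well as $y$ for every $j$ at once. Thus $\Phi_t(v,\cdot)$ has the same maximum on $\mathcal M$ as on $\mathcal L$. Lemma 1 completes the proof. □

With hard capacities in network RM, $h_j=[f_j-\sum_{i\in j}\psi_i(r_i)]^+$, where $f_j$ is the fare, $\psi_i(r)=v_i(r)-v_i(r-1)$ and $\psi_i(0)=\infty$. This function is supermodular when the states are ordered by $\psi_i$. So the last paragraph of the proof also recovers the theorem of [15].

### 4.2 Proof of Theorem 2(b)

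*Two-stage instances.* Suppose that in period 1 each resource receives a single-resource request that lets it move to any state $r$ in an allowed set, with reward $b_i(r)$. The other requests arrive in period 2. Put
$$\Theta(\mathbf r)=\sum_i(b_i+g_i)(r_i)+\sum_jp_{j2}h_j[g](\mathbf r_j).$$
Then
$$V=V^{PL}=\max_{\mathbf r\text{ allowed}}\Theta(\mathbf r).\tag{9}$$
The formula for $V$ is immediate. For $V^{PL}$, apply Lemma 1 with $v_{i1}=0$, with $v_{i2}=-b_i$ on the allowed states, and with $v_{i2}$ very large elsewhere.

Now let $y\in\mathcal L$ be supported on the allowed states. In (4), take $y^1$ to be the point mass at the initial state and $y^2=y$. This gives
$$V^{LR}\ge\sum_i\mathbb E_{y_i}[b_i+g_i]+\sum_jp_{j2}\mathbb E_{y_j}\big[h_j[g]\big].\tag{10}$$

*An odd closed walk.* A *probe* consists of a resource type, two of its states and a rational-valued function $g$ on its states. Order each linking pair arbitrarily. Form a bipartite multigraph between probes and linking pairs. For each position of the probe's type, take the inner product of $g$ with the contrast at the probe's two states. If this number is nonzero, add an edge with its sign.

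Suppose that every closed walk has an even number of negative edges. Then the nodes can be given signs so that the sign of each edge is the product of the signs of its ends. Reverse the order of the negative pairs. All edges at any one probe now have the same sign. Two nonzero vectors whose inner products with every rational $g$ never have opposite signs lie on one ray. So the catalogue would be aligned.

Hence some closed walk has an odd number of negative edges. If it enters and leaves a linking pair through the same position, insert a detour to a probe at another position and back. This is possible because the pair is linking, and it preserves the parity. Repeat the walk three times, so that it makes at least three visits to probes.

*An instance with a gap.* Create one resource for each visit to a probe. Its terminal reward is $g$, and its allowed states are the two states of the probe, coded by $s=\pm1$. Create one request for each visit to a linking pair, placed on the two adjacent resources at the positions that the walk uses. Fill its other positions with new resources that have one allowed state and zero terminal reward. In period 2, one of these requests arrives, chosen uniformly.

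Give all actions outside the linking pair such low fares that they are never optimal. The two remaining fares can be chosen so that, on the allowed states, $h_j[g]$ is an affine function of $s,s'$ plus $[\beta s+\beta's']^+$. Here $\beta,\beta'$ are nonzero and have the signs of the two edges. Up to an affine function,
$$[\beta s+\beta's']^+=\tfrac12\operatorname{sgn}(\beta\beta')\min(|\beta|,|\beta'|)\,ss'.$$
Choose the $b_i$ to cancel all linear terms. Then $\Theta=\Theta_0+\sum_jJ_js_js'_j$ on a cycle, where $s_j,s_j'$ are the two states in request $j$ and $\prod_jJ_j<0$.

No choice of states makes every term positive, so (9) gives $V^{PL}<\Theta_0+\sum_j|J_j|$. There is a local law with uniform marginals and $s_js_j'=\operatorname{sgn}J_j$ for every $j$. So (10) gives $V^{LR}\ge\Theta_0+\sum_j|J_j|$.

*Hardness.* Replications of this instance are two-stage instances. By Theorem 1(a) and (9), their common value $V=V^{PL}$ is NP-hard to compute.

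To obtain one request per period, give each first-stage request its own period. The proof of (9) still applies, with $v_{it}=0$ until resource $i$ has chosen. Then divide the second-stage probabilities by $N$, multiply the second-stage fares and the terminal rewards by $N$, and replace $b_i$ by $b_i-(N-1)g_i$. These changes leave $\Theta$ unchanged. □

## 5 A semidefinite bound

Let $\mathcal S$ be the set of $y\in\mathcal L$ for which there is a positive semidefinite matrix $M$, indexed by $0$ and the pairs $(i,r)$, such that

- $M_{00}=1$ and $M_{0,(i,r)}=y_i(r)$;
- $M_{(i,r),(l,r')}=y_j\{r_i=r,\ r_l=r'\}$ whenever $i,l\in j$, including the case $i=l$.

Define $V^{SD}=Z(\mathcal S)$. Since $\mathcal M\subseteq\mathcal S\subseteq\mathcal L$, we have $V^{PL}\le V^{SD}\le V^{LR}$. Dualizing the linear program that defines $F$ in (4) expresses $V^{SD}$ as a semidefinite program, of polynomial size when $L$ is fixed.

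**Theorem 3.** *Assume the Unique Games Conjecture. For every instance $I$ and every $\varepsilon>0$ with $2\varepsilon<V^{SD}(I)-V^{PL}(I)$, it is NP-hard to distinguish $N$-fold replications with $V^{PL}\ge N(V^{SD}(I)-\varepsilon)$ from those with $V^{PL}\le N(V^{PL}(I)+\varepsilon)$.*

*Proof.* Appendix. □

Consider a replication-closed class on which $V^{PL}>0$, and assume the conjecture and P ≠ NP. Theorem 3 implies that no polynomial-time upper bound on $V^{PL}$ has a smaller worst-case ratio to $V^{PL}$ than $V^{SD}$ has.

## 6 Conclusions

On classes closed under replication, and unless P = NP, the piecewise-linear bound is tractable exactly when it equals the Lagrangian bound. To show that it is intractable for a new model, one therefore only has to exhibit a single instance with a gap. When fares, terminal rewards and single-resource requests are unrestricted, the alignment test decides the matter directly.

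Theorems 1 and 3 concern the computation of $V^{PL}$. They do not exclude other tractable bounds that are tighter than $V^{PL}$, although Theorem 2(b) excludes these in its setting. Our proof gives no explicit value for $\varepsilon$ in Theorem 1. With one request per period, it also leaves open classes in which every gap vanishes as the periods are shortened.

## Appendix

### Proof of Lemma 1

The first part is a backward tightening, in the spirit of [15, Lemma 4]. Adding a constant to some $v_{it}$ with $t\le\tau$ does not change the objective in (3). So we may start from any $v$ and assume that $\max_{\mathcal C}\Phi_t=0$ for every $t$.

We lower $v_t$ for $t=\tau,\dots,1$, keeping every $\Phi_t\le0$ on $\mathcal C$. Lowering $v_t$ cannot increase $\Phi_{t-1}$, because $\sum_{j\ni i}p_{j,t-1}\le1$.

At step $t$, let $H_t=L(\bar f+\max_i\operatorname{osc}v_{i,t+1})$, so that $|h_j[v_{t+1}]|\le H_t$. Replace $\Delta_i=v_{it}-v_{i,t+1}$ by $\min\{\Delta_i,\min\Delta_i+2\pi_tH_t\}$.

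To check the constraint for $y\in\mathcal C$, let $\alpha$ move each truncated state to a minimizer of $\Delta_i$. Let $\epsilon$ be the sum over $i$ of the $y_i$-probabilities of the truncated states. The sum of the expectations of the new $\Delta_i$ under $y$ exceeds that of the old $\Delta_i$ under $\alpha(y)$ by $2\pi_tH_t\epsilon$. The expectations of $\sum_jp_{jt}h_j$ under $y$ and $\alpha(y)$ differ by at most the same amount. Since $\alpha(y)\in\mathcal C$, the constraint still holds.

The truncation gives $H_{t-1}\le(1+2L\pi_t)H_t$, so $2H_t\le B$. Finally, add constants so that $\min\Delta_i=0$ for all $i$ and $t$. The result is in $\mathcal T$, and its objective is no larger. This proves the first statement. Applied to $\mathcal M$, it gives $V^{PL}=Z(\mathcal M)$.

For any multipliers, $h_j[\vartheta_{t+1}]\le\sum_{i\in j}\max_u\{q_{ij}[\vartheta_{t+1}]+\lambda_{ijt}\}$. So the solution of (2) satisfies $\Phi_t\le0$ on $\mathcal L$, and $Z(\mathcal L)\le V^{LR}$.

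Conversely, fix $v$. By linear programming duality, there are functions $\mu_{ijt}$ on $\mathcal R_i$ with $\sum_{i\in j}\mu_{ijt}(r_i)\ge h_j[v_{t+1}](\mathbf r_j)$ and
$$\max_{y\in\mathcal L}\Phi_t(v,y)=\sum_i\theta_{it},\qquad\theta_{it}=\max_r\Big\{v_{i,t+1}(r)-v_{it}(r)+\sum_{j\ni i}p_{jt}\mu_{ijt}(r)\Big\}.$$
Put $\lambda_{ijt}(u)=\min_r\{\mu_{ijt}(r)-q_{ij}[v_{t+1}](r,u)\}$. These numbers are finite, and their sum over $i\in j$ is nonnegative. Lower them until the sum is zero. Backward induction in (2) gives $\vartheta_{it}\le v_{it}+\sum_{t'\ge t}\theta_{it'}$. Hence $V^{LR}\le Z(\mathcal L)$. □

### Proof of Lemma 2

Given $v\in\mathcal T$ for $I$, interpolate linearly within each period. Given $v\in\mathcal T$ for $I^{(D)}$, keep only the original times.

In both cases $v_i$ varies by at most $B\pi_t$ within period $t$, so $h_j$ varies by at most $2LB\pi_t$. Also $\sum_jp_{jt}\le m\pi_t$. Under interpolation, each of the $D$ violations is therefore within $2LBm\pi_t^2/D$ of $1/D$ times the original violation. In the other direction, the new violation is within $2LBm\pi_t^2$ of the sum of the $D$ old ones.

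In either direction, the objective in (3) with $\mathcal C=\mathcal M$ increases by at most $2LBm\sum_t\pi_t^2$. Lemma 1 completes the proof. □

### Proof of Lemma 3

A uniformly chosen one of the $N$ copies of request $j$ has the following description. Draw labels from $W_j$, and then independently draw a uniform copy of each resource with its label. Each copy of $i$ is drawn with probability $1/N$. The instances $I$ and $I_W$ have the same $B$ and the same $\pi_t$.

(i) Use the same $v\in\mathcal T$ for all copies. Given a joint state of $I_W$, let $\alpha_i(x)$ be the state of a uniform copy of $i$ with label $x$, chosen independently for each $i$ and $x$. The violation of (1) at this joint state equals $N\,\mathbb E_\alpha\Phi_t(v,\alpha(W))$. Lemma 1 gives the claim.

(ii) Let $v'$ attain (3) for $I_W$ with all joint distributions allowed. Let $\bar v_{it}$ be the average of $v'_{(i,n),t}$ over the copies $n$. Then $\bar v\in\mathcal T$.

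Fix $t$ and $y\in\mathcal C$, and take the random state map that realizes $y$. Give each copy with label $x$ the state $\alpha_i(x)$. For each copy of request $j$, use an action $u(\mathbf r_j)$ that attains $h_j[\bar v_{t+1}](\mathbf r_j)$. The largest violation in period $t$ is then at least
$$\sum_{i,n}\mathbb E\big[(v'_{(i,n),t+1}-v'_{(i,n),t})(r_{(i,n)})\big]+\sum_jp_{jt}\sum_{i\in j}\sum_n\mathbb E\big[q_{ij}[v'_{(i,n),t+1}](r_i,u(\mathbf r_j))\,\big|\,\text{copy }n\text{ of }i\text{ is drawn}\big].$$
Replace the laws in these expectations by $y_i$ and $y_j$. This changes the total by at most $C\pi_t\delta N$. Since $q_{ij}$ is affine in the value function, the result is $N\Phi_t(\bar v,y)$. Maximize over $y$ and sum over $t$. □

### Proof of Lemma 4

(i) Sample from $Y_j$. Let $x$ be the label of $i\in j$, and let $x'$ collect the labels of the other resources in $j$. Let $U(x)=\sum_SU_S$ be the orthogonal (Efron–Stein) decomposition of a function over the coordinates of the product.

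The functions $\mathbb E[U_S\mid x']$ are orthogonal. Applying the correlation bound in each coordinate of $S$ shows that their norms are at most $\rho^{|S|}\|U_S\|_2$; see [17, 26]. With $U^{\ge2}=\sum_{|S|\ge2}U_S$, this gives
$$\operatorname{Var}\mathbb E[U\mid x']\le\rho^2\operatorname{Var}U-(\rho^2-\rho^4)\|U^{\ge2}\|_2^2.\tag{11}$$
Take $U=a\circ\alpha_i$ and apply the Cauchy–Schwarz inequality.

(ii) Let $y'=(1-\theta)y+\theta y^\times$, where $y^\times$ is the product law with the same marginals. Then $\operatorname{Cov}_{y'}(a,b)=(1-\theta)\operatorname{Cov}_y(a,b)$. The variance of $a$ is unchanged, and $\operatorname{Var}_{y'}b\ge(1-\theta)\operatorname{Var}_yb$. So $\operatorname{corr}(y')\le\rho\sqrt{1-\theta}$. Take $\theta=1-(1-h/\rho)^2\le2h/\rho$.

(iii) By (ii), it is enough to approximate a law $y$ with $\operatorname{corr}(y)<\rho$. On the relative interior of the smallest face of $\mathcal L$ containing $y$, all supports are fixed, so corr is continuous. Rational points are dense in that face. □

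### Proof of Lemma 5

Choose $j$, $i\in j$ and functions $a,b$ that have mean zero, variance one and covariance $\rho$ under $y_j^0$. Let $\mu_0$ be the law of $a$ under $y_i^0$. It has between two and $K$ atoms, each of mass at least $\kappa$.

Suppose that no neighborhood works. Then there is a sequence of products and state maps with $\alpha^n(Y^n)\to y^0$, for each of which the conclusion fails. Put $U_n=a\circ\alpha_i^n$ and $G_{nc}=\mathbb E[U_n\mid x_c]-\mathbb EU_n$.

The law of $U_n$ tends to $\mu_0$, and its correlation with $b$ tends to $\rho$. Since $0<\rho<1$, inequality (11) gives $\|U_n^{\ge2}\|_2\to0$. Thus $U_n-\sum_cG_{nc}\to0$ in $L^2$.

Fix $\theta>0$. We claim that, for large $n$, there are no $K$ disjoint sets of coordinates that each have $\sum_c\operatorname{Var}G_{nc}\ge\theta$. Otherwise enlarge such sets to a partition $S_1,\dots,S_K$. Then
$$U_n-\sum_{l=1}^K\mathbb E[U_n\mid x_{S_l}]\to0\quad\text{in }L^2.$$
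The summands are independent and uniformly bounded, and each has variance at least $\theta$. Passing to weak limits expresses $\mu_0$ as a convolution of $K$ nondegenerate laws. Such a convolution has at least $K+1$ support points, a contradiction.

Sort the coordinates by $\operatorname{Var}G_{nc}$. By the claim, the $K$th largest variance tends to zero. The sum of the variances from the $K$th onward also tends to zero. Otherwise, for a suitable $\theta$, these terms would each be below $\theta$ and would sum to at least $2K\theta$, and greedy grouping would give $K$ forbidden sets. So $U_n$ is within $o(1)$ in $L^2$ of a sum of at most $K-1$ terms $G_{nc}$.

Define these terms to be zero at states of probability zero. Pass to a subsequence along which they converge to functions $G_l$ on $\mathcal R_i$, and the laws of their coordinates converge to laws $\mu_l$. Discard each $G_l$ that vanishes $\mu_l$-almost surely. Let $\Psi$ be the sum of the others, evaluated at their coordinates.

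Then $U_n-\Psi\to0$ in probability. Both variables take values in a fixed finite set, so $\mathbb P(U_n\ne\Psi)\to0$. Under $\bigotimes_l\mu_l$, the law of $\Psi$ is $\mu_0$. In particular, at least one term remains.

The largest atom of $\mu_0$ has mass at least $\kappa$, and it is attained only when every $G_l$ takes its largest value on the support of $\mu_l$. So each $G_l$ takes that value at some state of $\mu_l$-probability at least $\kappa/K$. The same holds for its smallest value, which is different. The conclusion of the lemma therefore holds for large $n$, a contradiction. □

### Proof of Proposition 1

Put
$$\beta=\frac{w}{mK^{K+1}\binom RK}.$$
This decreases only polynomially in $R$. So we can choose $R>K$ with $\beta^2/K>e^{-\gamma(R-K)}$.

**Part (i).** A satisfying truth assignment gives an answer $k(e)$ to each $e$, and any two of these answers match. So $x(k(e))$ depends only on the class of $(e,x)$. Let $\omega_s$ be this value in factor $s$. Choose $s$ uniformly among the $q$ factors with source $y$, and let every $\alpha_i$ return $\omega_s$.

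Given $s$ and the label of $i$, the states have law $y_j(\cdot\mid r_i=\omega_s)$. After averaging over $s$, the distance of this law from $y_j$ equals the distance between $y_i$ and the empirical law of the $\omega_s$. The $\omega_s$ are $q$ independent samples from $y_i$, so the expected distance is at most $\sqrt{K/q}$.

**Part (ii).** Put $\eta=\frac15(\kappa/2K)^{2|A|}$. Let $O_\kappa$ be the union of the neighborhoods given by Lemma 5 over all $y^0\in\mathcal K_\kappa$.

Suppose that more than a fraction $w$ of the blocks have $\alpha(W\mid\mathbf e)\in O_\kappa$. Each of them has a resource $i$, a function $a$ and a set $J(\mathbf e)$ as in Lemma 5. There are at most $mK^K$ possibilities for $i$ and the partition of $\mathcal R_i$ into the level sets of $a$. Fix a possibility shared by a fraction at least $w/(mK^K)$ of all blocks, and call these blocks *regular*.

*Step 1: separation.* Call a state *common* in factor $s$ if its $y_i^s$-probability is at least $\kappa/(2K)$. Every factor has a common state.

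Let $\xi,\xi'$ be two ways to fix the tables in the same one or two factors, using only common states. Draw the tables in the other factors at random, and use the same draws for both. A block *separates* $\xi$ and $\xi'$ if, with probability above $1/2$, $\alpha_i$ sends the two resulting labels to different classes of the partition.

Each of $\xi,\xi'$ has probability at least $5\eta$. Conditional on either, the representation in (6) fails with probability at most $1/5$. This gives the first two facts below, and the third follows from the definition of the labels.

- **(S1)** A regular block does not separate $\xi,\xi'$ if they agree at all coordinates of $J(\mathbf e)$ in the fixed factors.
- **(S2)** A regular block separates them if they differ at exactly one coordinate $c$ of $J(\mathbf e)$, where they equal $x_c^+$ and $x_c^-$.
- **(S3)** Suppose that two blocks agree outside the fixed factors, and that their fixed tables define the same labels. Then both separate or neither does.

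*Step 2: lines.* For each regular block $\mathbf e$, choose a factor $s$ that contains a coordinate of $J(\mathbf e)$. At most $K$ answers $k$ have $(s,k)\in J(\mathbf e)$. So we can choose a set $T$ of $K$ positions on which these answers are pairwise distinct.

The *line* of $\mathbf e$ is the set of blocks that agree with $\mathbf e$ in all factors other than $s$, and in the positions $T$ of factor $s$. We regard $s$ and $T$ as part of the line, and call $s$ its *direction*.

We claim that the lines through any one block have at most $K$ different directions. Suppose that a block lies on the line of $\mathbf e$, with data $(s,T)$, and on the line of $\mathbf e'$, with direction $s'\ne s$. It suffices to show that $J(\mathbf e')$ has a coordinate in factor $s$. For then all the directions occur among the factors that meet $J(\mathbf e')$.

Take $c=(s,k)\in J(\mathbf e)$. In factor $s$, let $\xi$ be the constant table $x_c^-$. Let $\xi'$ equal $x_c^+$ on the answers that agree with $k$ on $T$, and $x_c^-$ elsewhere. In factor $s'$, let both be the same constant table with a common state.

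The blocks $\mathbf e$ and $\mathbf e'$ agree outside the factors $s,s'$, and they agree on $T$ in factor $s$. So these tables define the same labels in both blocks. By (S2), $\mathbf e$ separates them, and by (S3) so does $\mathbf e'$. By (S1), $J(\mathbf e')$ has a coordinate in factor $s$. This proves the claim.

Each block therefore lies on at most $K\binom RK$ lines, and all lines have the same size. By counting, there is a line in which a fraction at least $\beta$ of the blocks are regular and have chosen that line. Let $(s,T)$ be its data. Identify its blocks with $\mathcal E^{R-K}$, and let $\mathcal G$ be the set of those that chose it.

*Step 3: consistency.* Let $\mathbf e,\mathbf e'\in\mathcal G$ and $c=(s,k)\in J(\mathbf e)$. We show that $k$ matches some answer $k'$ with $(s,k')\in J(\mathbf e')$.

In both blocks, let $\xi$ be the constant table $x_c^-$ in factor $s$. Let $\xi'$ equal $x_c^+$ on the answers that agree with $k$, position by position, on the variables common to $e_s$ and $e'_s$. Let it equal $x_c^-$ elsewhere. The corresponding tables in the two blocks are linked.

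The common variables include all those in the positions $T$. So, within $J(\mathbf e)$, the tables $\xi$ and $\xi'$ differ only at $c$. By (S2) and (S3), $\mathbf e'$ separates them. By (S1), they differ at some $(s,k')\in J(\mathbf e')$. This $k'$ matches $k$.

*Step 4: a strategy.* Play the $(R-K)$-fold game on the positions outside $T$. The first prover regards her clauses as a block $\mathbf e$ of the line. If $\mathbf e\in\mathcal G$, she uses any answer $k$ with $(s,k)\in J(\mathbf e)$.

The second prover samples a block $\mathbf e'$ from the conditional distribution of the clauses given his variables. If $\mathbf e'\in\mathcal G$, he chooses a uniform answer $k'$ with $(s,k')\in J(\mathbf e')$ and reports its values on his variables.

Given the variables, $\mathbf e$ and $\mathbf e'$ are independent and identically distributed. By Jensen's inequality, both lie in $\mathcal G$ with probability at least $\beta^2$. By Step 3, their answers then match with probability at least $1/K$, and in that case the provers win. So the game has value at least $\beta^2/K>e^{-\gamma(R-K)}$, and the formula is not bad. □

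### Proof of Theorem 3

We use the conjecture in the following form [12, 13]. For every $\delta>0$ there is a finite alphabet $A$ for which the following problem is NP-hard. The input is a left-regular bipartite graph with a permutation $\sigma_{ee'}$ of $A$ on each edge. A labeling $\ell$ satisfies the edge if $\sigma_{ee'}(\ell(e'))=\ell(e)$. One must distinguish inputs in which a fraction $1-\delta$ of the edges can be satisfied from those in which at most a fraction $\delta$ can.

We also use the invariance principle [11, 17], in this form. Fix a finite probability space, a noise rate $\eta>0$ and a bounded Lipschitz function $\Gamma$ of finitely many variables. Consider $[0,1]$-valued functions of independent samples, smoothed by resampling each coordinate with probability $\eta$. Write them as multilinear polynomials in the indicator variables of the samples. Replace the indicators of each sample by an independent Gaussian vector with the same first and second moments. If all influences of the smoothed functions are at most $\theta$, the expectation of $\Gamma$ applied to the polynomials changes by an amount that tends to zero with $\theta$, uniformly in the number of samples.

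*The pattern.* Rational points are dense in $\mathcal S$. Indeed, its linear constraints are rational. Mixing with the uniform product law makes all probabilities positive, and it makes $M$ positive definite once one state of each resource is eliminated.

Take a fine finite rational net of $\mathcal S$, list each member $q$ times, and let $Y$ be the product of the list. Let $\Omega_i$ be its label sets. The tensor product of the matrices $M$ shows that $Y$ satisfies the semidefinite condition on the sets $\Omega_i$.

The labels of resource $i$ are pairs $(e',x)$, where $e'$ is a right vertex and $x\in\Omega_i^A$. To sample from $W_j$, choose a uniform left vertex $e$ and independent uniform neighbors $e_i'$ for $i\in j$. Draw $(x_i)_{i\in j}$ from $Y_j^{\otimes A}$, and resample each entry from its marginal with probability $\eta$. Output the labels $(e_i',x_i\circ\sigma_{ee_i'})$. The replication $I_W$ has polynomial size.

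*Completeness.* Suppose that $\ell$ satisfies a fraction $1-\delta$ of the edges, and let $y$ belong to the net. Choose a uniform factor with source $y$, and map $(e',x)$ to that component of $x(\ell(e'))$.

Except with probability $L(\delta+\eta)$, all resources in a request read the same entry, and that entry was not resampled. As in Proposition 1(i), $W$ realizes $y$ within $\sqrt{K/q}+L(\delta+\eta)$. For a fine net, large $q$ and small $\eta$ and $\delta$, Lemma 3(ii) gives $V^{PL}(I_W)\ge N(V^{SD}(I)-\varepsilon)$.

*Soundness.* Fix the net, $q$ and $\eta$, and let $\alpha$ be a state map. For a left vertex $e$, let $H_{ei}(x)$ be the law of $\alpha_i(e',\tilde x\circ\sigma_{ee'})$. Here $e'$ is a uniform neighbor of $e$, and $\tilde x$ is $x$ after resampling. Then
$$\alpha(W)_j=\mathbb E_e\,\mathbb E_{x\sim Y_j^{\otimes A}}\bigotimes_{i\in j}H_{ei}(x_i).$$

Suppose that, for a fraction $\theta$ of the vertices $e$, some component of some $H_{ei}$ has a coordinate of influence above $\theta$. Label $e$ with that coordinate. Influence is convex. So for a fraction at least $\theta/2$ of the neighbors $e'$, the corresponding coordinate has influence at least $\theta/2$ on a smoothed indicator of some $\alpha_i(e',\cdot)$.

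Each $e'$ has at most $2mK/(\eta\theta)$ coordinates of this kind. Labeling it with a random one satisfies an expected fraction at least $\eta\theta^3/(4mK)$ of the edges. For small enough $\delta$, this is impossible in the unsatisfiable case.

For each remaining $e$, take one Gaussian vector, indexed by all pairs $(i,\omega)$ with $\omega\in\Omega_i$, whose first and second moments are given by the semidefinite matrix of $Y$. Substitute independent copies of it into the polynomials $H_{ei}$, and project each result onto the probability simplex. Then sample the states of the resources independently from these distributions. This defines one joint distribution, and hence a member of $\mathcal M$.

For each $j$, the Gaussian moments agree with those of the indicators under $Y_j$. Apply the invariance principle to products of coordinates of the projections. It follows that $d(\alpha(W),\mathcal M)\to0$ as $\theta\to0$, uniformly in $\alpha$. Choose $\theta$ small, and then $\delta$. Lemma 3(i) and (5) give $V^{PL}(I_W)\le N(V^{PL}(I)+\varepsilon)$. □
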